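\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}(\Omega)}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\usfd}{\mathsf{u}_{\mathrm{d}}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\Hsf}{\mathsf{H}}
\newcommand{\Tail}{\mathrm{T}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\step}[1]{\smallskip\noindent\framebox{\emph{Step #1.}}\ }
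\DeclareMathOperator{\supp}{supp}

\title{Sparse optimal controls for fractional diffusion\\
of order slightly above $3/4$ have no fractal part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of the spectral fractional Laplacian of order
$s\in(3/4,1)$, in dimension $n\le3$, with a smooth desired state and the total
variation as the only control cost. The optimal control is a measure and, for each
such $s$, it can concentrate on a hypersurface. We show that there is $s_*>3/4$ such
that, for $3/4<s<s_*$, the optimal control is always an integrable function plus a
density on countably many Lipschitz hypersurfaces. The number $s_*$ comes from a
compactness argument and is not explicit. For $n=1$ the decomposition holds for all
$s\in(3/4,1)$. For $n=2,3$ and all $s\in(3/4,1)$ we show that the singular part is
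carried by a set of dimension at most $n-1+(4s-3)$. The decomposition is derived from
a structure theorem, valid in every dimension, for compactly supported equilibrium
measures of Riesz kernels of order slightly above three in a smooth external field.
\end{abstract}

\noindent\textbf{Key words.} optimal control problem, sparse controls, measure--valued
controls, fractional diffusion, Riesz equilibrium measures, obstacle problem,
rectifiability.

\smallskip
\noindent\textbf{AMS subject classifications.} 28A75, 31B15, 35R11, 35R35, 49K20, 49N60.

\section{Introduction}
\label{sec:intro}
This work is about the shape of the controls that an $L^1$ cost selects when the state
is governed by fractional diffusion. Let $\Omega\subset\R^n$, $n\le3$, be an open,
bounded and convex polytope, let $\calL=-\Delta$ with homogeneous Dirichlet conditions,
and let $s\in(3/4,1)$. For a desired state $\usfd\in L^2(\Omega)$ and $\nu>0$ we set
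\begin{equation}
\label{eq:J}
J(\usf,\zsf)=\frac12\|\usf-\usfd\|_{L^2(\Omega)}^2+\nu\|\zsf\|_{\calM},
\end{equation}
where $\calM$ is the space of finite signed Radon measures. We consider the problem
\begin{equation}
\label{eq:min}
\min J(\usf,\zsf)
\end{equation}
subject to the \emph{fractional state equation}
\begin{equation}
\label{eq:state}
\calL^s\usf=\zsf\ \text{ in }\Omega .
\end{equation}
Ot\'arola and Salgado \cite{OS17} analyzed this problem with an additional term
$\frac\sigma2\|\zsf\|_{L^2(\Omega)}^2$ and with bounds $\mathsf a\le\zsf\le\mathsf b$.
For sufficiently regular data their optimal control lies in $H^1_0(\Omega)$. That
regularity is produced by the added term. When this term and the bounds are removed,
their controls converge to the solution $\bar\zsf$ of
\eqref{eq:min}--\eqref{eq:state}; see Remark~\ref{rem:limit}.

There are two reasons to ask what $\bar\zsf$ looks like.
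\begin{itemize}
\item The $L^1$ cost is used to decide where actuators should be placed
\cite{OS17,Stadler}. A control distributed over a volume or over a surface describes a
device. A control carried by a Cantor set does not, and the optimality conditions do
not visibly exclude it.
\item Near the support of $\bar\zsf$, the optimality system is the equilibrium problem
for the Riesz kernel of order $4s\in(3,4)$. The same system describes minimizers of
interaction energies with repulsion weaker than Newtonian. Whether those can have
noninteger dimension is a question that goes back to \cite{BCLR}.
\end{itemize}

The difficulty is that the adjoint state solves an obstacle problem for $\calL^{2s}$,
an operator of order greater than two. The maximum principle, on which the regularity
theory of the classical and fractional obstacle problems rests, is not available.

Sparse elliptic control was introduced in \cite{Stadler}, and its formulation in spaces
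of measures was developed in \cite{CCK,CK,PV}. Measure data for the spectral fractional
Laplacian, and control by Dirac masses at prescribed points, are treated in
\cite{OS26a,OS26b}. For the higher order fractional obstacle problem, $C^{1,1}$
regularity of the solution is proved in \cite{DHP}. For interaction energies, local
minimizers have bounded densities when the repulsion is Newtonian or stronger
\cite{CDM}. For weaker repulsion there are explicit minimizers, some absolutely
continuous and some carried by spheres \cite{FM}. The general result is that of
Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR}. With
\[
\delta:=4s-3\in(0,1),
\]
it says that every part of a local minimizer has dimension at least $n-1-\delta$. Their
computations never produced a noninteger dimension. Carrillo and Shu \cite{CS} ruled
out fractal supports for certain kernels on the line and constructed other kernels for
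which fractal behavior occurs. They left power--law kernels in dimension $n\ge2$ as an
open problem.

Our main contribution is a structure theorem in a range of orders where singular
controls do occur. We prove that there is $s_*>3/4$ such that, if $3/4<s<s_*$ and
$\usfd\in L^2(\Omega)\cap C^\infty(\Omega)$, then
\begin{equation}
\label{eq:structure}
\bar\zsf=h_0\diff x+h_1\,\Hm^{n-1}\llcorner\Sigma .
\end{equation}
Here $h_0$ and $h_1$ are integrable and $\Sigma$ is covered by countably many Lipschitz
hypersurfaces (Theorem~\ref{thm:control}). No nondegeneracy, symmetry or genericity is
assumed, and the second term cannot be omitted for any $s>3/4$
(Proposition~\ref{pro:sphere}). The result is a consequence of a theorem on Riesz
equilibrium measures that holds in every dimension $n\geq2$ for $0<\delta<\delta_n$
(Theorem~\ref{thm:equilibrium}). For those exponents, and $C^5$ attraction, it also shows
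that the compactly supported local minimizers considered in \cite{BCLR,CS} have no
fractal part (Corollary~\ref{cor:interaction}).

We expect \eqref{eq:structure} to hold for every $s\in(3/4,1)$, but we prove this only
for $n=1$. For $n\ge2$ the numbers $s_*$ and $\delta_n$ are not explicit. Beyond them
we show only that the singular part is carried by a set of dimension at most
$n-1+\delta$.

The proof has two halves. First, the square root of the gap between the adjoint state
and its bound is subharmonic up to a constant. For small $\delta$ this forces the gap,
at almost every singular point and at all small scales, to be much larger than the
nearby mass can account for. Second, in that regime the gap is close to a large
quadratic polynomial. The support is then nearly flat, and the tangential derivatives
of the gap solve a linear problem whose solutions decay.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and proves
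two facts about linear equations. In section~\ref{sec:control} we reduce the control
problem to an equilibrium problem. Sections~\ref{sec:equilibrium} and
\ref{sec:rescaled} contain the two halves of the argument, and
section~\ref{sec:structure} combines them.

\section{Notation and preliminaries}
\label{sec:prelim}
We write $B_r(x)$ for closed balls, $B_r=B_r(0)$, and $\Hm^d$ for Hausdorff measure. We
put $\gamma=2s=(3+\delta)/2$. The restriction $n\le3$ concerns only the control
problem. In sections~\ref{sub:linear}, \ref{sub:density} and \ref{sec:rescaled}, the
constant hidden in $A\lesssim B$ depends only on $n$ as long as $\delta\le1/2$, unless
it comes from a hypothesis. For larger $\delta$ it may also depend on $\delta$.

We shall use the Besicovitch covering and differentiation theorems, and the following
facts about a finite measure $\mu$ \cite[Theorem 6.9]{Mattila}. On the set where
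$\limsup_{r\to0}r^{-d}\mu(B_r(x))<\infty$, the measure $\mu$ is absolutely continuous
with respect to $\Hm^d$. The set where this upper limit is positive has
$\sigma$--finite $\Hm^d$ measure.

\subsection{Fractional powers and Riesz potentials}
Powers of $\calL$ are defined spectrally, and $\mathbb H^r(\Omega)$ is the domain of
$\calL^{r/2}$. Since $\Omega$ is convex and $2s>n/2$, the space
$\mathbb H^{2s}(\Omega)$ embeds compactly in $C_0(\Omega)$; see \cite[Section 3]{OS26b}.
Thus $\calL^{-s}:L^2(\Omega)\to C_0(\Omega)$ is compact, with dense range. Its adjoint
$\mathbf S:\calM\to L^2(\Omega)$ is injective and is the solution operator of
\eqref{eq:state}.

On $\R^n$, the operator $(-\Delta)^\gamma$ has symbol $|\xi|^{2\gamma}$. It acts, by
duality, on functions with
\[
\Tail(u):=\int_{\R^n}|u(y)|(1+|y|)^{-n-2\gamma}\diff y<\infty .
\]
For $n=1$ let $k(x)=|x|^{2+\delta}$. For $n\ge2$ let
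\[
k(x)=\frac1{1+\delta}\int_{|x|}^1t^{2+\delta-n}\diff t,\qquad k_0(x)=|x|^{1+\delta-n},
\]
so that $\Delta k=-k_0$ and $|D^2k|\lesssim k_0$. In every dimension,
\begin{equation}
\label{eq:kernel}
(-\Delta)^\gamma(k*\mu)=c_\delta\,\mu,\qquad \Delta^2k<0\ \text{ in }\R^n\setminus\{0\},
\end{equation}
for compactly supported measures $\mu$, with $c_\delta>0$. For $n\ge2$, the constant
$c_\delta$ is bounded above and below on $0\le\delta\le1/2$.

\subsection{Two results on linear equations}
\label{sub:linear}

\begin{lemma}[Caccioppoli inequality]
\label{le:caccioppoli}
Let $0\le\delta\le1/2$, $a\geq0$, and let $u\in H^\gamma_\loc(\R^n)$ have
$\Tail(u)<\infty$. If
$\langle(-\Delta)^\gamma u,\chi^2u\rangle\le a\int\chi^2|u|$ for all
$\chi\in C_0^\infty(\R^n)$, then
$\|u\|_{H^\gamma(B_R)}\le C(n,R)(\Tail(u)+a)$ for $R\ge1$.
\end{lemma}
\begin{proof}
Let $b=\Tail(u)+a$, $R\le r_1<r_2\le2R$ and $d=r_2-r_1$. In this proof constants depend
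on $R$, and $m$ denotes exponents that depend only on $n$. Take a cutoff $\chi$ equal
to one on $B_{r_1}$ and supported in $B_{r_1+d/3}$, and a cutoff $\tilde\chi$ equal to
one on $B_{r_1+2d/3}$ and supported in $B_{r_2}$. Put $v=\tilde\chi u$. Off the
diagonal, the kernel of $(-\Delta)^\gamma$ is $O(|x-y|^{-n-2\gamma})$, so
$\langle(-\Delta)^\gamma v,\chi^2v\rangle\lesssim d^{-m}b^2$. The commutator of
$(-\Delta)^{\gamma/2}$ with $\chi$ maps $H^{\gamma-1}$ to $L^2$ with norm
$\lesssim d^{-m}$, because
$\big||\xi|^\gamma-|\xi'|^\gamma\big|\lesssim|\xi-\xi'|(|\xi'|+|\xi-\xi'|)^{\gamma-1}$.
Commuting twice gives
\[
\|\chi v\|_{H^\gamma}^2\lesssim d^{-m}\big(b^2+\|v\|_{H^\gamma}\|v\|_{H^{\gamma-1}}\big).
\]
We interpolate $H^{\gamma-1}$ between $H^\gamma$ and $L^1$ and use Young's inequality
to get
$\|u\|_{H^\gamma(B_{r_1})}\le\frac12\|u\|_{H^\gamma(B_{r_2})}+Cd^{-m}b$. The iteration
lemma \cite[Lemma 6.1]{Giusti} removes the first term on the right.
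\end{proof}

\begin{lemma}[Liouville theorem]
\label{le:liouville}
Let $n\ge2$ and $\Pi=\{y_1=0\}$. Suppose that $u\in H^{3/2}_\loc(\R^n)$ has zero trace
on $\Pi$, that $(-\Delta)^{3/2}u=0$ in $\R^n\setminus\Pi$, and that
$\fint_{B_R}|u|\le CR^{7/4}$ for $R\ge1$. Then $u=cy_1$ for some $c\in\R$.
\end{lemma}
\begin{proof}
Say that $v$ has \emph{growth $m$} if it satisfies these hypotheses with $R^m$ in place
of $R^{7/4}$, where $m\le7/4$. The distribution $(-\Delta)^{3/2}v$ lies in
$H^{-3/2}_\loc$ and is supported in $\Pi$. After multiplication by a cutoff, its Fourier
transform is a polynomial in $\xi_1$. The degree is zero, because
$\int\xi_1^2(1+|\xi|^2)^{-3/2}\diff\xi_1=\infty$. Hence $(-\Delta)^{3/2}v$ is a single
layer, and it annihilates $\chi^2v$. Lemma~\ref{le:caccioppoli}, applied with $a=0$ to
the dilates of $v$, gives $\fint_{B_R}|\nabla v|\le CR^{m-1}$. Therefore each difference
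$v(\cdot+\tau)-v$ with $\tau\in\Pi$ has growth $m-1$.

A function of growth $m<-n$ vanishes. So there is a least $i\ge0$ such that all
differences of $u$ of order $i+1$ along $\Pi$ vanish. A difference $v$ of order $i$ then
depends only on $y_1$. Away from the origin, its Fourier transform is a multiple of
$|\xi_1|^{-3}$. Thus $v$ is a multiple of $y_1^2\log|y_1|$ plus a polynomial, and the
growth and trace conditions leave $v=cy_1$. If $i\ge1$, then $v$ has growth $3/4$, so
$v=0$. This contradicts the choice of $i$. Hence $i=0$.
\end{proof}

\section{The fractional optimal control problem}
\label{sec:control}

\subsection{First order optimality conditions}
The next result is obtained as in the local case \cite{CCK,CK}.

\begin{theorem}[existence, uniqueness and optimality conditions]
\label{thm:optimality}
Problem \eqref{eq:min}--\eqref{eq:state} has a unique solution $(\bar\usf,\bar\zsf)$.
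A measure $\bar\zsf$ is optimal if and only if the adjoint state
$\bar\psf=\calL^{-s}(\mathbf S\bar\zsf-\usfd)\in C_0(\Omega)$ satisfies
\begin{equation}
\label{eq:optimality}
|\bar\psf|\le\nu\ \text{ in }\Omega,\qquad\supp\bar\zsf^\pm\subset\{\bar\psf=\mp\nu\}.
\end{equation}
\end{theorem}
\begin{proof}
The map $\zsf\mapsto J(\mathbf S\zsf,\zsf)$ is coercive and weakly--$*$ lower
semicontinuous. It is strictly convex because $\mathbf S$ is injective. Its minimizer is
characterized by $-\bar\psf\in\nu\,\partial\|\cdot\|_{\calM}(\bar\zsf)$. This means
$|\bar\psf|\le\nu$ and $-\int\bar\psf\diff\bar\zsf=\nu\|\bar\zsf\|_{\calM}$, which is
\eqref{eq:optimality}.
\end{proof}

In particular, $\bar\zsf^+$ and $\bar\zsf^-$ have disjoint compact supports in $\Omega$.

\begin{remark}[the regularized problem]
\label{rem:limit}
As $\sigma\to0$, $\mathsf a\to-\infty$ and $\mathsf b\to\infty$, the optimal controls of
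\cite{OS17} for $\calL=-\Delta$ converge weakly--$*$ to $\bar\zsf$. Indeed, each
mollification of $\bar\zsf$ is eventually admissible. By compactness of $\mathbf S$, the
costs of these mollifications tend to $J(\bar\usf,\bar\zsf)$. Hence the regularized
controls are bounded in $\calM$, and every weak--$*$ limit point is optimal.
\end{remark}

\subsection{Reduction to an equilibrium problem}

\begin{definition}[equilibrium measure]
\label{def:equilibrium}
Let $n\ge1$ and $0<\delta<1$. A finite positive measure $\mu$ with compact support
$K\subset\R^n$ is an \emph{equilibrium measure} if there are an open set $O\supset K$
and $\psi\in C^5(O)$ such that the \emph{gap} $w=\psi+k*\mu$ satisfies
\[
w\ge0\ \text{ a.e. in }O,\qquad w\le0\ \text{ on }K .
\]
\end{definition}

\begin{proposition}[reduction]
\label{pro:reduction}
If $\usfd\in L^2(\Omega)\cap C^\infty(\Omega)$, then $\bar\zsf^+$ and $\bar\zsf^-$ are
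equilibrium measures.
\end{proposition}
\begin{proof}
We use $\calL^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-t\calL}\diff t$.
On compact subsets of $\Omega\times\Omega$, the Dirichlet heat kernel and its
derivatives decay exponentially as $t\to\infty$. As $t\to0$ they differ from those of
the Gauss kernel $p_t$ by $O(e^{-c/t})$. This follows from the maximum principle and
interior parabolic estimates. For $|\xi|\ge1$, the Fourier transform of
$\Gamma(\gamma)^{-1}\int_0^1t^{\gamma-1}p_t\diff t$ differs from $|\xi|^{-2\gamma}$ by a
rapidly decreasing function. Consequently,
\begin{equation}
\label{eq:green}
\calL^{-2s}\zsf-c_\delta^{-1}k*\zsf\in C^\infty(\Omega)
\end{equation}
for every compactly supported $\zsf\in\calM$.

Next, $\calL^{-s}\usfd\in C^\infty(\Omega)$. Indeed, for $\chi\in C_0^\infty(\Omega)$
the function $\chi\usfd$ lies in the domain of every power of $\calL$. The Gaussian
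upper bound for the heat kernel and interior estimates show that
$\calL^{-s}((1-\chi)\usfd)$ is smooth in the interior of $\{\chi=1\}$.

Thus, near $\supp\bar\zsf^+$, we have
$c_\delta(\nu+\bar\psf)=\psi+k*\bar\zsf^+$ almost everywhere, with $\psi$ smooth. The
left side is continuous and the right side is lower semicontinuous, so
\eqref{eq:optimality} gives both conditions in Definition~\ref{def:equilibrium}. For
$\bar\zsf^-$ we use $\nu-\bar\psf$.
\end{proof}

\begin{proposition}[surface controls occur]
\label{pro:sphere}
Let $s\in(3/4,1)$, $\nu>0$, and let $S\subset\Omega$ be a sphere. There is
$\usfd\in L^2(\Omega)\cap C^\infty(\Omega)$ for which $\bar\zsf$ is a positive multiple
of $\Hm^{n-1}\llcorner S$.
\end{proposition}
\begin{proof}
Let $\zsf=\Hm^{n-1}\llcorner S$. Since $\delta>0$, the radial function $k*\zsf$ has
locally bounded second derivatives. By \eqref{eq:green} there is
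$\varphi_1\in C_0^\infty(\Omega)$ with
$|\calL^{-2s}\zsf-\varphi_1|\le C\operatorname{dist}(\cdot,S)^2$. Choose
$\varphi_0\in C_0^\infty(\Omega)$ with $0\le\varphi_0\le1$, $\varphi_0=1$ on $S$, and
$1-\varphi_0\ge c\operatorname{dist}(\cdot,S)^2$. Let
$\usfd=\calL^s(\nu\varphi_0+\epsilon\varphi_1)$. The adjoint state of $\epsilon\zsf$ is
$\epsilon(\calL^{-2s}\zsf-\varphi_1)-\nu\varphi_0$. It satisfies \eqref{eq:optimality}
when $0<\epsilon\le\nu c/C$.
\end{proof}

\section{The equilibrium problem}
\label{sec:equilibrium}
Let $\mu\ne0$ be an equilibrium measure. We replace $w$ by $\chi w+1-\chi$, where
$\chi\in C_0^\infty(O)$, $0\le\chi\le1$ and $\chi=1$ near $K$. After this change
$O=\R^n$ and $w$ is a positive constant near infinity. By \eqref{eq:kernel},
\begin{equation}
\label{eq:pde}
(-\Delta)^\gamma w=c_\delta\mu+f,\qquad f=(-\Delta)^\gamma\psi .
\end{equation}
If $n\ge2$, the derivatives of $\psi$ of orders two to five are bounded, and so are $f$
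and $\nabla f$. Define
\[
\calS=\Big\{x\in K:\ \limsup_{r\to0}r^{-n}\mu(B_r(x))=\infty\Big\}.
\]
Then $\mu\llcorner\calS$ is the singular part of $\mu$.

\subsection{Regularity estimates}
In this subsection and the next, $n\ge2$. We denote by $\eta_t$ a standard radial
mollifier supported in $B_t$. The first lemma is essentially known \cite{BCLR,DHP}.

\begin{lemma}[bounded Hessian]
\label{le:hessian}
On $K$ we have $\Delta w:=\Delta\psi-k_0*\mu\ge0$. Moreover, $k_0*\mu$ and $D^2w$ are
bounded, $w\ge0$ everywhere, and $w=|\nabla w|=0$ on $K$. In particular,
$\mu(B_r(x))\le Cr^{n-1-\delta}$ for all $x$ and $r$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the fundamental solution of $-\Delta$. The function
$\omega_t=\Phi-\Phi*\eta_t$ is nonnegative and supported in $B_t$. For $x\in K$,
\[
0\le w*\eta_t(x)-w(x)=(\Delta w*\omega_t)(x).
\]
Since $\Delta w$ is upper semicontinuous, $\Delta w(x)\ge0$. So $k_0*\mu$ is bounded on
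$K$. If $x\in K$ is a nearest point to $y$, then $|x-z|\le2|y-z|$ for $z\in K$, and
hence $k_0*\mu(y)\le2^nk_0*\mu(x)$. This bounds $k_0*\mu$, the mass of balls, and
$D^2w$. The mass bound makes $k*\mu$ continuous, and the remaining claims follow.
\end{proof}

The next lemma replaces the maximum principle. The computation is a relative of the
Modica--type inequalities for fourth order equations in \cite{FWX,NNP}. Here it is
applied on the set $\{w>0\}$, about whose boundary nothing is known.

\begin{lemma}[subharmonicity]
\label{le:subharmonic}
The function $\rho=\sqrt w$ satisfies $\Delta\rho\ge-C$ in the sense of distributions
on $\R^n$.
\end{lemma}
\begin{proof}
In $\{w>0\}$ the function $w$ is $C^5$ and, by \eqref{eq:kernel},
$\Delta^2w\le M:=\|\Delta^2\psi\|_\infty$. Let $\zeta=-\Delta\rho$ there. Expanding
$\Delta^2(\rho^2)$ gives
\[
\rho\Delta\zeta+4\nabla\rho\cdot\nabla\zeta
=\zeta^2+2|D^2\rho|^2-\tfrac12\Delta^2w\ge\big(1+\tfrac2n\big)\zeta^2-\tfrac M2 .
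\]
For $m=1+1/n$ and $b=\epsilon\rho^{-m}$, with $\epsilon>0$, we have
\[
\rho\Delta b+4\nabla\rho\cdot\nabla b=m(m-3)\,b\,|\nabla\rho|^2/\rho+mb\zeta\le mb\zeta .
\]
Since $w\ge0$ has bounded Hessian, $|\nabla w|^2\le Cw$. Therefore
$\zeta=(|\nabla\rho|^2-\frac12\Delta w)/\rho\le C/\rho$, and $\zeta-b\to-\infty$ as
$\rho\to0$. Near infinity $\zeta=0$. If $\zeta-b$ is somewhere positive, it thus attains
its maximum in $\{w>0\}$. At that point
$(1+\frac2n)\zeta^2-\frac M2\le mb\zeta\le m\zeta^2$, so $\zeta\le C_0:=\sqrt{nM/2}$.
Letting $\epsilon\to0$ we get $\Delta\rho\ge-C_0$ in $\{w>0\}$.

The continuous function $\rho+C_0|y|^2/(2n)$ has the local sub--mean value property in
$\{w>0\}$. It also has it at the zeros of $\rho$, where $\rho$ is minimal. Hence it is
subharmonic.
\end{proof}

We may multiply $(w,\mu,\psi)$ by a small constant. From now on we do so, and assume
the \emph{normalization}
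\[
|D^i\psi|\le1\quad(2\le i\le5),\qquad g:=\Delta\rho+1\ge0 .
\]
Thus $g$ is a positive Radon measure and $|f|+|\nabla f|\lesssim1$.

\subsection{Density estimates}
\label{sub:density}
For $x\in K$ we define the \emph{density} and the \emph{height} at scale $r$ by
\[
\theta(x,r)=\frac{\mu(B_r(x))}{r^{n-1-\delta}},\qquad
\Hsf(x,r)=r^{1+\delta}\Big(1+\int_{\R^n}\frac{w(y)\diff y}{(r+|y-x|)^{n+3+\delta}}\Big).
\]
Both scale like $D^2w$. We omit $x$ when it is fixed. Note that
$\Hsf(R)\le(R/r)^{1+\delta}\Hsf(r)$ for $R\ge r$, and that
$\Hsf(x',r)\lesssim\Hsf(x,r)$ for $x'\in B_r(x)$.

\begin{lemma}[density and height]
\label{le:height}
For $x\in K$ and $r\le1$,
\begin{gather}
\label{eq:theta_H}
\sup_{t\le2r}\theta(t)+\int_0^{2r}\theta(t)\frac{\diff t}t\lesssim\Hsf(r),\\
\label{eq:g}
g(B_{3r}(x))\lesssim r^{n-1}\Hsf(r)^{1/2},\qquad
\sup_{B_r(x)}\rho\lesssim\int_0^{2r}g(B_t(x))\,t^{1-n}\diff t .
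\end{gather}
\end{lemma}
\begin{proof}
Let $x=0$. Testing \eqref{eq:pde} with a cutoff at scale $R$ gives
$\theta(R)\lesssim\Hsf(R)$ for every $R>0$. Since $\Delta w(0)\ge0$,
\[
\int(k_0-k_0*\eta_{2r})\diff\mu\le(w*\Delta\eta_{2r})(0)+Cr^2\lesssim\Hsf(r).
\]
The integrand is at least $k_0\mathbf 1_{B_{2r}}-Cr^2(r+|y|)^{\delta-1-n}$. The integral
of the last term is bounded by a multiple of
\[
\sum_{i\ge0}4^{-i}\theta(2^ir)\lesssim\sum_{i\ge0}4^{-i}2^{i(1+\delta)}\Hsf(r)\lesssim\Hsf(r).
\]
Thus $\int_{B_{2r}}k_0\diff\mu\lesssim\Hsf(r)$, which implies \eqref{eq:theta_H}.

A cutoff also gives $g(B_{3r})\lesssim r^{-2}\int_{B_{4r}}\rho+r^n$. The first bound in
\eqref{eq:g} follows by the Cauchy--Schwarz inequality. Finally, $\rho+|y|^2/(2n)$ is
nonnegative and subharmonic, vanishes at the origin, and has Laplacian $g$. Its supremum
on $B_r$ is bounded by a multiple of its mean on $\partial B_{2r}$, and that mean is a
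multiple of the integral in \eqref{eq:g}.
\end{proof}

The height is quadratic in $\rho$, while \eqref{eq:g} is linear in $g$. Wherever $g$ is
dominated by $\mu$, this produces a quadratic recursion.

\begin{lemma}[height at a singular point]
\label{le:recursion}
Let $x\in\calS$, $r_0\le1$ and $G>0$. Assume that $g(B_t(x))\le G\mu(B_t(x))$ for all
$t\le2r_0$. Then
\[
G^2r_0^{-2\delta}\Hsf(r_0)\gtrsim\delta^{-1/2},\qquad
\limsup_{t\to0}t^{-2\delta}\theta(t)>0 .
\]
\end{lemma}
\begin{proof}
Put $Y(t)=G^2t^{-2\delta}\Hsf(t)$ and $Z(t)=Gt^{-1-\delta}\sup_{B_t(x)}\rho$. By
\eqref{eq:g},
\begin{equation}
\label{eq:Z}
Z(t)\lesssim G^2t^{-1-\delta}\int_0^{2t}\theta(\tau)\tau^{-\delta}\diff\tau
\qquad(t\le r_0).
\end{equation}
With \eqref{eq:theta_H} and Fubini's theorem this gives, for $t\le r\le r_0$,
\begin{equation}
\label{eq:ZY}
Z(t)\lesssim(r/t)^{2\delta}Y(r),\qquad
\int_0^r(t/r)^{2\delta}Z(t)\frac{\diff t}t\lesssim Y(r).
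\end{equation}
In the integral that defines $\Hsf(t)$ we separate $B_{r/2}(x)$ from its complement, and
use $w=\rho^2$ on the ball. For $t\le r/2$ we find
\begin{equation}
\label{eq:YZ}
Y(t)\lesssim(t/r)^{1-\delta}Y(r)+\int_t^r(t/\tau)^{1-\delta}Z(\tau)^2\frac{\diff\tau}\tau .
\end{equation}

\step{1} We claim that $Y\ge c_0$ on $(0,r_0]$, with $c_0\gtrsim1$. By \eqref{eq:ZY} and
\eqref{eq:YZ}, for $\alpha\le1/2$,
\[
Y(\alpha r)\le C\alpha^{1-\delta}Y(r)+C\alpha^{-4\delta}Y(r)^2 .
\]
Let $\beta=\frac34(1-\delta)$. Fix $\alpha$, and then $c_0$, so that both
$C\alpha^{1-\delta}$ and $C\alpha^{-4\delta}c_0$ are at most $\frac12\alpha^\beta$. If
$Y(r)\le c_0$ for some $r\le r_0$, then $Y(\alpha^ir)\le c_0\alpha^{i\beta}$ for all
$i$, and \eqref{eq:ZY} yields $Z(t)=O(t^\beta)$. As $2\beta>1-\delta$, inequality
\eqref{eq:YZ} now gives $Y(t)=O(t^{1-\delta})$. Hence $\theta(t)=O(t^{1+\delta})$, that
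is, $\mu(B_t(x))=O(t^n)$. This contradicts $x\in\calS$.

\step{2} If $\theta(t)=o(t^{2\delta})$, then $Z(t)\to0$ by \eqref{eq:Z} and $Y(t)\to0$ by
\eqref{eq:YZ}. Step 1 excludes this, which proves the second assertion.

\step{3} Take $r=r_0$ and $\alpha=e^{-1/\delta}$. Integrate \eqref{eq:YZ} against
$\mathrm dt/t$ over $[\alpha r,r/2]$ and use both bounds in \eqref{eq:ZY}:
\[
c_0\Big(\frac1\delta-\log2\Big)\lesssim Y(r)+\int_{\alpha r}^rZ(\tau)^2\frac{\diff\tau}\tau
\lesssim Y(r)+\alpha^{-4\delta}Y(r)^2 .
\]
Since $\alpha^{-4\delta}=e^4$ and $Y(r)\ge c_0$, we obtain $Y(r)^2\gtrsim1/\delta$.
\end{proof}

\begin{theorem}[size of the singular part]
\label{thm:singular}
Let $n\ge2$ and $0<\delta<1$. For $\mu$--almost every $x\in\calS$,
\begin{gather}
\label{eq:upper_dim}
\limsup_{r\to0}r^{-2\delta}\theta(x,r)>0,\\
\label{eq:thin}
\theta(x,r)\lesssim\delta^{1/4}\,\Hsf(x,r)\quad\text{for all sufficiently small }r .
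\end{gather}
In particular, the singular part of $\mu$ is carried by a set of $\sigma$--finite
$\Hm^{n-1+\delta}$ measure.
\end{theorem}
\begin{proof}
The derivative of $g$ with respect to $\mu$ is finite $\mu$--almost everywhere. So
Lemma~\ref{le:recursion} gives \eqref{eq:upper_dim}. The last assertion follows, since
$r^{-2\delta}\theta(x,r)=r^{-(n-1+\delta)}\mu(B_r(x))$.

Let $x$ be a $\mu$--density point of $\calS$, and let $r$ be so small that $\calS$
carries half of the mass of $B_r(x)$. Consider the points $x'\in B_r(x)$ such that
$g(B_t(x'))>G\mu(B_t(x'))$ for some $t\le2r$. By the Besicovitch covering theorem they
have $\mu$--measure at most $Cg(B_{3r}(x))/G$. By \eqref{eq:g}, this is at most
$\frac14\mu(B_r(x))$ if
\[
G=C'r^\delta\,\Hsf(x,r)^{1/2}/\theta(x,r)
\]
with $C'$ large. Lemma~\ref{le:recursion} therefore applies at some
$x'\in\calS\cap B_r(x)$, with $r_0=r$. It gives
$\delta^{-1/2}\lesssim\Hsf(x,r)^2/\theta(x,r)^2$.
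\end{proof}

\subsection{The one--dimensional case}

\begin{proposition}[structure on the line]
\label{pro:line}
If $n=1$ and $0<\delta<1$, the singular part of $\mu$ is purely atomic.
\end{proposition}
\begin{proof}
Here $w\in C^2(\R)$. Let $I=(a,b)$ be a bounded component of $\{w>0\}$, and let $3I$ be
the concentric interval of triple length. On $I$ we have
\[
w''''(x)=\psi''''(x)-c\int|x-y|^{\delta-2}\diff\mu(y),\qquad c>0.
\]
At the endpoints $w=w'=0$, and $|w'''|\le C\operatorname{dist}(\cdot,\partial I)^{\delta-1}$.
We multiply by $(x-a)^2(b-x)^2$ and integrate by parts four times. This gives
\[
\int_Iw+\mu(3I)\,|I|^{3+\delta}\le C|I|^5 .
\]
Hence $\sum_I\mu(3I)\le C\sum_I|I|^{2-\delta}<\infty$, and $\mu$--almost every $x$ lies
in only finitely many of the intervals $3I$.

Let $x\in K$ be such a point, and suppose it is not an endpoint of a component of
$\{w>0\}$. For all but finitely many $I$ we have $\operatorname{dist}(x,I)\ge|I|$, and so
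\[
\int_Iw(y)|x-y|^{-4-\delta}\diff y\le C\int_I|x-y|^{-\delta}\diff y .
\]
The other components are at positive distance from $x$. Thus
$\int w(y)|x-y|^{-4-\delta}\diff y<\infty$. Testing \eqref{eq:pde} with a cutoff gives
$\mu(B_r(x))=O(r)$, so $x\notin\calS$. The singular part is therefore carried by the
countable set of endpoints.
\end{proof}

\section{The rescaled problem}
\label{sec:rescaled}
In this section $n\ge2$ and $\delta<1/4$. For $x\in K$ and $r\le1$ we let
\[
\theta^*(x,r)=\max\Big\{r^{1/2},\ \sup_{R\ge r}(r/R)^{1/2}\theta(x,R)\Big\}.
\]
With $a=\theta^*(x,r)$, the \emph{rescaling at $(x,r)$} is
\[
\tilde w(y)=\frac{w(x+ry)}{ar^2},\qquad
\tilde\mu(F)=\frac{\mu(x+rF)}{ar^{n-1-\delta}},\qquad\tilde K=\supp\tilde\mu\ni0 .
\]
Then $\tilde w=\tilde\psi+k*\tilde\mu$ and
$(-\Delta)^\gamma\tilde w=c_\delta\tilde\mu+\tilde f$, where
\begin{equation}
\label{eq:rescaled}
\tilde\mu(B_R)\le R^{n-\frac12-\delta}\ \ (R\ge1),\qquad
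|D^2\tilde\psi(y)-D^2\tilde\psi(0)|\lesssim|y|^{1/2},\qquad
|\nabla\tilde f|\lesssim r^2/a .
\end{equation}

\subsection{The quadratic part}
Let $Q$ be the Taylor polynomial of degree two, at the origin, of
$\tilde\psi+k*(\tilde\mu\llcorner B_1^c)$, and let $U=\tilde w-Q$. We have
$D^2Q=A(x,r)/a$, where
\[
A(x,r)=D^2\psi(x)+\int_{|z-x|>r}D^2k(x-z)\diff\mu(z).
\]
We fix a norm $\|\cdot\|$ on quadratic polynomials. We write $\lambda_2(A)$ for the
second largest eigenvalue of $A$, and $\nabla_{e^\perp}$ for the component of the
gradient orthogonal to a unit vector $e$.

\begin{lemma}[remainder]
\label{le:remainder}
For $R\ge1$ and every hyperplane $P$,
\[
\sup_{B_R}(-U)+\fint_{B_R}(|U|+R|\nabla U|)\lesssim R^{5/2},\qquad
\int_{P\cap B_2}|U|\diff\Hm^{n-1}\lesssim1 ,
\]
where the first bound holds for each term separately. Consequently,
$\Hsf(x,r)\lesssim a(1+\|Q\|)$.
\end{lemma}
\begin{proof}
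Write $k(t)$ for the value of $k$ on $\partial B_t$. For $y\in B_R$,
\[
U(y)=\int_{B_{2R}}\big(k(y-z)-k(3R)\big)\diff\tilde\mu(z)+U_1(y).
\]
The function $U_1$ consists of four terms. They are the Taylor remainder of
$\tilde\psi$; the constant $k(3R)\tilde\mu(B_1)=O(R^2)$; an integral over
$1<|z|\le2R$ of polynomials of size $R^2k_0(z)$; and an integral over $|z|>2R$ of Taylor
remainders of size $R^3k_0(z)/|z|$. By \eqref{eq:rescaled},
$|U_1|+R|\nabla U_1|\lesssim R^{5/2}$ on $B_R$.

The remaining integrand is nonnegative. Its mean over $y\in B_R$, and that of
$R|\nabla k(y-z)|$, are $\lesssim R^{3+\delta-n}$. For $R=2$ its integral over
$P\cap B_2$ is $\lesssim\int_0^6t^{1+\delta}\diff t$. This proves the bounds on $U$.
Finally, $\Hsf(x,r)=r^{1+\delta}+a\Tail(\tilde w)$ and $\Tail(U)\lesssim1$.
\end{proof}

Since $\tilde w\ge0$ and $\tilde w=0$ on $\tilde K$, the lemma gives
\begin{equation}
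\label{eq:Qsigns}
Q\ge-U\ \text{ in }\R^n,\qquad Q\lesssim R^{5/2}\ \text{ on }\tilde K\cap B_R .
\end{equation}
Below we consider sequences of rescalings in which the normalized equilibrium measure,
the exponent $\delta$, the point and the radius may all vary.

\begin{lemma}[dichotomy]
\label{le:dichotomy}
Suppose that $\|Q_j\|\to\infty$. Along a subsequence, $Q_j/\|Q_j\|$ tends to a nonzero,
nonnegative quadratic form $q$, and all limit points of the sets $\tilde K_j$ lie in
$\{q=0\}$. Moreover, along a further subsequence one of the following holds.
\begin{enumerate}
\item[(a)] There are unit vectors $e_j$ such that the affine maps
$\nabla_{e_j^\perp}Q_j$ are bounded. In this case $\lambda_2(D^2Q_j)$ is bounded above.
\item[(b)] $\lambda_2(D^2Q_j)\to\infty$, and all limit points of $\tilde K_j\cap B_1$
lie in a subspace of codimension two.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:Qsigns} and Lemma~\ref{le:remainder}, a limit $q$ is nonnegative. It
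vanishes at the limit points of $\tilde K_j$, which include the origin. So $q$ is a
quadratic form. If its rank is at least two, then (b) holds.

If its rank is one, we diagonalize $D^2Q_j$ and complete the square:
\[
Q_j(y)=\Lambda_j(y_1-b_j)^2+Q_j'(y'),\qquad\Lambda_j\to\infty,\quad b_j\to0,
\]
where $y=(y_1,y')$. If $Q_j'$ is bounded, then (a) holds. Otherwise we repeat the first
argument for $Q_j'$. Its negative part is bounded in $L^1(\{|y'|\le1\})$, by
\eqref{eq:Qsigns} on the hyperplane $\{y_1=b_j\}$. Also $Q_j'(y')\le Q_j(y)\lesssim1$
for $y\in\tilde K_j\cap B_1$. Thus $Q_j'/\|Q_j'\|$ tends to a nonzero, nonnegative
quadratic form that vanishes at the limit points, and (b) holds.
\end{proof}

\begin{corollary}[selection of scales]
\label{cor:scales}
There is $M=M(n)$ such that, for $\mu$--almost every $x\in\calS$, there are arbitrarily
small $r$ with
\[
\theta(x,r)=\theta^*(x,r),\qquad\lambda_2(A(x,r))\le M\theta(x,r).
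\]
\end{corollary}
\begin{proof}
Let $\epsilon>0$. Lemma~\ref{le:dichotomy}, used in an argument by contradiction, gives
$M_0=M_0(n,\epsilon)$ with the following property. If
$\lambda_2(A(x,r))\ge M_0\theta^*(x,r)$, then $K\cap B_r(x)$ lies within distance
$\epsilon r$ of an affine plane of codimension two.

Let $N_i$ be the set of $x\in K$ where this inclusion holds for all $r\le1/i$. For such
$x$ and $r$, the set $N_i\cap B_r(x)$ is covered by $C\epsilon^{2-n}$ balls of radius
$\epsilon r$ centered in $N_i$. We iterate this covering, as in \cite{MV}, and use that
balls of radius $t\le1$ have mass $O(t^{n-3/2})$. Fixing $\epsilon$ with
$C\epsilon^{1/2}<1$, we get $\mu(N_i)=0$.

Now let $x\in\calS\setminus\bigcup_iN_i$ satisfy \eqref{eq:upper_dim}. For small $r$,
let $R=R(r)$ maximize $t^{-1/2}\theta(t)$ over $t\ge r$. Since $2\delta<1/2$, the maximum
tends to infinity as $r\to0$. Hence $R\to0$, $\theta(R)=\theta^*(R)\ge\theta^*(r)$, and
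$\theta(t)\le(t/R)^{1/2}\theta(R)$ on $[r,R]$. It follows that
\[
|A(x,r)-A(x,R)|\lesssim\theta(R)+\int_r^R\theta(t)\frac{\diff t}t\le C_1\theta(R),
\]
and we may take $C_1$ to bound the left side as well. Put $M=M_0+C_1$. If the conclusion
failed at $x$, then for all small $r$ we would have $\lambda_2(A(x,R))>M\theta(R)$, and
so $\lambda_2(A(x,r))\ge M_0\theta^*(r)$. Then $x$ would belong to some $N_i$.
\end{proof}

\subsection{Decay of the excess}
For a unit vector $e$ we define the \emph{excess}
\[
E(x,r,e)=\max\Big\{r^{3/4},\ \sup_{R\ge r}\Big(\frac rR\Big)^{3/4}\frac1R
\fint_{B_R(x)}|\nabla_{e^\perp}w|\Big\}.
\]
By Lemma~\ref{le:remainder}, case (a) of Lemma~\ref{le:dichotomy} implies that
$E(x_j,r_j,e_j)/\theta^*(x_j,r_j)$ is bounded. In the sequel $\theta_j$, $\theta_j^*$
and $\Hsf_j$ are evaluated at $(x_j,r_j)$. We call a sequence of rescalings \emph{thin}
if
\begin{equation}
\label{eq:thinseq}
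\delta_j\to0,\qquad r_j\to0,\qquad\theta^*_j\le2\theta_j,\qquad\theta_j/\Hsf_j\to0 .
\end{equation}
Along a thin sequence $\|Q_j\|\to\infty$, by Lemma~\ref{le:remainder}.

\begin{lemma}[limits of thin sequences]
\label{le:thin}
Consider a thin sequence and unit vectors $e_j$. Put $E_j=E(x_j,r_j,e_j)$ and assume
that $E_j/\theta_j$ is bounded. Rotate coordinates so that $e_j^\perp=\Pi=\{y_1=0\}$.
Along a subsequence the following hold.
\begin{enumerate}
\item[(i)] All limit points of $\tilde K_j$ lie in $\Pi$, and
$\tilde\mu_j\rightharpoonup h\,\Hm^{n-1}\llcorner\Pi$ with $h\in L^2_\loc(\Pi)$ and
$\int_{\Pi\cap B_1}h\ge1/2$. If $E_j/\theta_j\to0$, then $h$ is constant.
\item[(ii)] If $h$ is constant, there are unit vectors $e_j'$ with
$|e_j'-e_j|=o(E_j/\theta_j)$ and
\[
E(x_j,r_j,e_j')=o(\theta_j),\qquad E(x_j,r_j/2,e_j')\le(2^{-3/4}+o(1))E_j .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
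Let $\varepsilon_j=E_j/\theta_j^*$, write $\nabla'$ for the gradient in $y'$, and put
$u_j=\nabla'\tilde w_j/\varepsilon_j$. Then
\begin{equation}
\label{eq:uj}
\fint_{B_R}|u_j|\le R^{7/4}\ \ (R\ge1),\qquad
|\nabla\tilde f_j|/\varepsilon_j\lesssim r_j^{5/4}\to0 .
\end{equation}

\step{1} \emph{Flatness.} By \eqref{eq:uj} and Lemma~\ref{le:remainder}, $\nabla'Q_j$ is
bounded. So the form $q$ of Lemma~\ref{le:dichotomy} depends only on $y_1$. There are
thus $\Lambda_j\to\infty$ with $Q_j/\Lambda_j\to y_1^2$, and the limit points of
$\tilde K_j$ lie in $\Pi$. By \eqref{eq:rescaled}, $\tilde\mu_j$ converges to a measure
$\mu_\infty$ on $\Pi$, and $\mu_\infty(B_1)\ge1/2$.

\step{2} \emph{Energy bounds.} For a unit vector $\tau\in\Pi$ and $t>0$, let
$v=(\tilde w_j(\cdot+t\tau)-\tilde w_j)/t$. This function is nonnegative on $\tilde K_j$
and nonpositive on $\tilde K_j-t\tau$. Its product with the corresponding difference
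quotient of $\tilde\mu_j$ is therefore a nonpositive measure. Hence
Lemma~\ref{le:caccioppoli} applies to $v$, with $a=\|\nabla\tilde f_j\|_\infty$. We let
$t\to0$ and use \eqref{eq:uj} and the equation. For every $R$ we obtain
\begin{equation}
\label{eq:energy}
\|u_j\|_{H^{\gamma_j}(B_R)}\le C_R,\qquad
|\langle\nabla'\tilde\mu_j,\varphi\rangle|\le C_R\,\varepsilon_j\|\varphi\|_{H^{\gamma_j}}
\quad\text{if }\supp\varphi\subset B_R .
\end{equation}
Since $\gamma_j\to3/2$, it follows that $\nabla'\mu_\infty\in H^{-3/2}_\loc(\R^n)$. Every
function in $H^1(\Pi)$ is the trace of a function in $H^{3/2}(\R^n)$, so
$\nabla'\mu_\infty\in H^{-1}_\loc(\Pi)$. Therefore $\mu_\infty$ has a density
$h\in L^2_\loc(\Pi)$. If $\varepsilon_j\to0$, then $\nabla'h=0$. This proves (i).

\step{3} \emph{The linear limit.} Assume that $h$ is constant, necessarily positive. By
\eqref{eq:energy}, $u_j\to u$ weakly in $H^{3/2}_\loc$ and strongly in $L^1_\loc$. By
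\eqref{eq:uj} and Step 1, $(-\Delta)^{3/2}u=0$ off $\Pi$ and
$\fint_{B_R}|u|\le R^{7/4}$.

We claim that $u$ has zero trace on $\Pi$. Let $v_j$ be a component of $\chi u_j$, with
$\chi\in C_0^\infty(\R^n)$, and let $v$ be its limit. Let $v_j^t$ be the mollification of
$v_j$ in the variables $y'$ only, at scale $t\le1$. We can write
$v_j-v_j^t=\operatorname{div}'\varphi_j$, where $\varphi_j$ is the convolution in $y'$ of
$v_j$ with a compactly supported vector field of $L^1$ norm $O(t)$. Thus
$\|\varphi_j\|_{H^{\gamma_j}}\le Ct$. Since $v_j=0$ on $\tilde K_j$, the second bound in
\eqref{eq:energy} gives
\[
\Big|\int v_j^t\diff\tilde\mu_j\Big|\le Ct .
\]
For fixed $t$, the functions $v_j^t$ are bounded in $H^1(\R;H^m(\R^{n-1}))$ for every
$m$, so they converge uniformly. The integral therefore tends to
$h\int_\Pi v^t=h\int_\Pi v$. Letting $t\to0$ proves the claim.
Lemma~\ref{le:liouville} now shows that $u=c\,y_1$, for a vector $c\in\Pi$.

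\step{4} \emph{Rotation.} Let $\kappa_j=\varepsilon_jc/(2\Lambda_j)$ and
$e_j'=(e_j+\kappa_j)/|e_j+\kappa_j|$. Then $|e_j'-e_j|=o(\varepsilon_j)$. A unit vector
orthogonal to $e_j'$ has the form $\tau-(\kappa_j\cdot\tau)e_j$, with $\tau\in\Pi$ and
$|\tau|\le1$. Hence
\[
|\nabla_{e_j'^\perp}\tilde w_j|\le|\nabla'\tilde w_j-\kappa_j\partial_1\tilde w_j|
=\varepsilon_j\Big|u_j-c\,\frac{\partial_1\tilde w_j}{2\Lambda_j}\Big| .
\]
By Step 1 and Lemma~\ref{le:remainder}, $\partial_1\tilde w_j/(2\Lambda_j)\to y_1$ in
$L^1_\loc$, and the mean of its modulus over $B_R$ is at most $CR^{3/2}$ for $R\ge1$.
Put
\[
D_j(R)=R^{-7/4}\fint_{B_R}|\nabla_{e_j'^\perp}\tilde w_j| .
\]
For each fixed $L$ we get $\sup_{1/2\le R\le L}D_j(R)=o(\varepsilon_j)$. For $R\ge L$ we
have two bounds:
\[
D_j(R)\le\varepsilon_j(1+CL^{-1/4}),\qquad D_j(R)\le CL^{-1/4}.
\]
The first uses \eqref{eq:uj}. The second uses the boundedness of $\nabla'Q_j$ and
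Lemma~\ref{le:remainder}. We let $j\to\infty$ and then $L\to\infty$. The first bound
gives the estimate at radius $r_j/2$. The second gives the estimate at radius $r_j$,
because $r_j^{3/4}=o(\theta_j^*)$.
\end{proof}

\begin{proposition}[one step of decay]
\label{pro:decay}
There is $\epsilon_0=\epsilon_0(n)>0$ with the following property. Let $x\in K$, let $e$
be a unit vector, and assume that $\delta,r\le\epsilon_0$ and
\begin{equation}
\label{eq:good}
\theta^*(x,r)\le2\theta(x,r),\qquad E(x,r,e)\le\epsilon_0\,\theta(x,r),
\end{equation}
as well as $\theta(x,r)\le\epsilon_0\Hsf(x,r)$. Then $|(y-x)\cdot e|\le r/8$ for all
$y\in K\cap B_{3r}(x)$, and $\theta^*(x,r/2)\le2\theta(x,r/2)$. Moreover, there is a unit
vector $e'$ with
\[
|e'-e|\le\frac{E(x,r,e)}{\theta(x,r)},\qquad
\frac{E(x,r/2,e')}{\theta(x,r/2)}\le\frac34\,\frac{E(x,r,e)}{\theta(x,r)} .
\]
\end{proposition}
\begin{proof}
Counterexamples with $\epsilon_0=1/j$ would form a thin sequence with
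$E_j/\theta_j\to0$. By Lemma~\ref{le:thin}, $h$ is a positive constant. Hence
$\theta(x_j,tr_j)/\theta_j\to1$ uniformly for $t\in[1/2,1]$, and for large $j$
\[
\theta^*(x_j,r_j/2)\le\max\Big\{2^{-1/2}\theta_j^*,\sup_{1/2\le t\le1}\theta(x_j,tr_j)\Big\}
\le\sqrt2\,\theta_j\le2\theta(x_j,r_j/2).
\]
The other conclusions hold for large $j$ by Lemma~\ref{le:thin}, since $2^{-3/4}<3/4$.
This is a contradiction.
\end{proof}

Let $\calG$ be the set of points $x\in K$ such that
$\limsup_{r\to0}r^{1-n}\mu(B_r(x))<\infty$ and, for some $r>0$ and some $e$ in a fixed
countable dense set of unit vectors,
\begin{equation}
\label{eq:cone}
|(y-x)\cdot e|\le\tfrac12|y-x|\qquad\forall y\in K\cap B_r(x).
\end{equation}
This is a Borel set. The points that share $e$ and a lower bound for $r$ lie locally on
a Lipschitz graph over $e^\perp$. So $\calG$ is covered by countably many Lipschitz
hypersurfaces, and $\mu\llcorner\calG$ is absolutely continuous with respect to
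$\Hm^{n-1}$.

\begin{corollary}[flat points]
\label{cor:flat}
Suppose that $\delta,r\le\epsilon_0$, that \eqref{eq:good} holds, and that
$\theta(x,t)\le\epsilon_0\Hsf(x,t)$ for all $t\le r$. Then $x\in\calG$.
\end{corollary}
\begin{proof}
Let $x=0$ and $r_i=2^{-i}r$. Iterating Proposition~\ref{pro:decay}, we find unit vectors
$e_i$ such that \eqref{eq:good} holds at $(r_i,e_i)$ and
\[
|e_{i+1}-e_i|\le\varepsilon_i:=E(0,r_i,e_i)/\theta(0,r_i)\le(3/4)^i\epsilon_0 .
\]
Thus $e_i$ converges. If $y\in K$ and $r_{i+1}<|y|\le r_i$, then
$|y\cdot e_i|\le|y|/4$. This gives \eqref{eq:cone}.

It remains to bound the density. Let $\phi\in C_0^\infty(\R)$ be even, with
$0\le\phi\le1$, $\phi=1$ on $[-1,1]$ and $\supp\phi\subset[-2,2]$. Let
$y'=y-(y\cdot e)e$ and
\[
m(t,e)=t^{1-n}\int\phi(|y'|/t)\,\phi(y\cdot e/t)\diff\mu(y)\ge t^{1-n}\mu(B_t).
\]
On $K\cap B_{3r_i}$ we have $|y\cdot e_i|\le r_i/8$. So in $m(r_{i+1},e_i)$ we may
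replace $\phi(y\cdot e_i/r_{i+1})$ by $\phi(y\cdot e_i/r_i)$. The function
$\phi(|y'|)-2^{n-1}\phi(2|y'|)$ has zero mean on $\R^{n-1}$, and is therefore the
divergence of a fixed smooth, compactly supported field. Consequently,
$m(r_i,e_i)-m(r_{i+1},e_i)$ is obtained by testing $\nabla_{e_i^\perp}\mu$ at scale
$r_i$. By \eqref{eq:pde} and the definition of the excess,
\[
|m(r_i,e_i)-m(r_{i+1},e_i)|\lesssim r_i^{-\delta}E(0,r_i,e_i)\le\varepsilon_i\,m(r_i,e_i).
\]
Changing $e_i$ to $e_{i+1}$ changes $m(r_{i+1},\cdot)$ by at most
$C\varepsilon_ir_i^{1-n}\mu(B_{3r_i})\lesssim\varepsilon_i\,m(r_i,e_i)$, by
\eqref{eq:good}. Hence $m(r_{i+1},e_{i+1})\le(1+C\varepsilon_i)\,m(r_i,e_i)$. As
$\sum\varepsilon_i<\infty$, these numbers are bounded.
\end{proof}

\section{Structure of the optimal control}
\label{sec:structure}
It remains to find, inside any exceptional set of positive measure, one point and one
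scale where Corollary~\ref{cor:flat} applies.

\begin{theorem}[equilibrium measures: structure]
\label{thm:equilibrium}
For every $n\ge2$ there is $\delta_n>0$ such that, if $0<\delta<\delta_n$, every
equilibrium measure in $\R^n$ has the form
\begin{equation}
\label{eq:decomposition}
\mu=h_0\diff x+h_1\,\Hm^{n-1}\llcorner\Sigma .
\end{equation}
Here $\Sigma$ is a Borel set covered by countably many Lipschitz hypersurfaces,
$h_0\in L^1(\R^n)$ and $h_1\in L^1(\Sigma,\Hm^{n-1})$.
\end{theorem}
\begin{proof}
It suffices to show that $\mu(\calS\setminus\calG)=0$, and then to take
$\Sigma=\calS\cap\calG$. Suppose that this fails for normalized equilibrium measures
$\mu_j$ with $\delta_j\to0$. We proceed in three steps and pass to subsequences without
mention.

\step{1} By \eqref{eq:thin}, there are Borel sets
$F_j\subset\calS_j\setminus\calG_j$ with $\mu_j(F_j)>0$, and radii $\varrho_j>0$, such
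that
\begin{equation}
\label{eq:uniform}
\theta(x,t)\le C\delta_j^{1/4}\,\Hsf(x,t)\qquad\forall x\in F_j,\ t\le\varrho_j .
\end{equation}
Choose a $\mu_j$--density point $x_j\in F_j$ of $F_j$ at which
Corollary~\ref{cor:scales} holds. Choose one of the radii $r_j$ given by that corollary,
so small that $r_j\le\min\{\varrho_j,1/j\}$ and
\begin{equation}
\label{eq:dense}
\mu_j(B_{3r_j}(x_j)\setminus F_j)\le j^{-1}\mu_j(B_{3r_j}(x_j)).
\end{equation}
The rescalings at $(x_j,r_j)$ form a thin sequence, and $\lambda_2(D^2Q_j)\le M$. So case
(a) of Lemma~\ref{le:dichotomy} holds. Lemma~\ref{le:thin}(i) then gives
$\tilde\mu_j\rightharpoonup\mu_\infty=h\,\Hm^{n-1}\llcorner\Pi$.

\step{2} Let $z\in\Pi\cap B_1$ be a Lebesgue point of $h$ with $h(z)>0$. By
\eqref{eq:dense} there are points $x_j'=x_j+r_jz_j\in F_j$ with $z_j\to z$. Fix
$t\in(0,1)$. Since $\mu_\infty$ does not charge spheres,
\[
\theta(x_j',Rr_j)/\theta_j\to R^{1-n}\mu_\infty(B_R(z))
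\quad\text{uniformly for }R\in[t,1].
\]
For $R\ge1$ the left side is at most $CR^{1/2}$, by \eqref{eq:rescaled}. As $R\to0$ the
right side has a positive limit, and the blow--ups of $\mu_\infty$ at $z$ converge to
$h(z)\Hm^{n-1}\llcorner\Pi$. A diagonal argument therefore provides $t_j\to0$ such that
$r_j'=t_jr_j$ satisfies
\[
\theta^*(x_j',r_j')\le2\theta(x_j',r_j'),
\]
and the rescaled measures at $(x_j',r_j')$ converge to a positive multiple of
$\Hm^{n-1}\llcorner\Pi$.

\step{3} By \eqref{eq:uniform}, the rescalings at $(x_j',r_j')$ form a thin sequence.
Their limit is not supported in codimension two, so case (a) of
Lemma~\ref{le:dichotomy} holds again. Lemma~\ref{le:thin} applies, now with a constant
density. By part (ii) there are unit vectors $e_j'$ with
$E(x_j',r_j',e_j')=o(\theta(x_j',r_j'))$. For large $j$, this and \eqref{eq:uniform} give
all the hypotheses of Corollary~\ref{cor:flat}. Hence $x_j'\in\calG_j$, which
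contradicts $x_j'\in F_j$.
\end{proof}

We can now return to the control problem. Let
$s_*=\frac34+\frac14\min\{\delta_2,\delta_3\}$, where we take $\delta_n\le1/4$.

\begin{theorem}[fractional control problem: structure]
\label{thm:control}
Let $n\le3$, $s\in(3/4,1)$, $\nu>0$ and $\usfd\in L^2(\Omega)\cap C^\infty(\Omega)$. Let
$\bar\zsf$ be the optimal control for \eqref{eq:min}--\eqref{eq:state}.
\begin{enumerate}
\item[(i)] If $n\in\{2,3\}$ and $s<s_*$, then $\bar\zsf$ has the form
\eqref{eq:structure}, with $\Sigma$ covered by countably many Lipschitz hypersurfaces,
$h_0\in L^1(\Omega)$ and $h_1\in L^1(\Sigma,\Hm^{n-1})$.
\item[(ii)] If $n=1$, then $\bar\zsf$ is the sum of an integrable function and at most
countably many point masses.
\item[(iii)] If $n\in\{2,3\}$, the singular part of $\bar\zsf$ is carried by a set of
$\sigma$--finite $\Hm^{n-1+(4s-3)}$ measure.
\end{enumerate}
\end{theorem}
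\begin{proof}
By Proposition~\ref{pro:reduction}, $\bar\zsf^+$ and $\bar\zsf^-$ are equilibrium
measures with $\delta=4s-3$. We apply to each of them Theorem~\ref{thm:equilibrium},
Proposition~\ref{pro:line} and Theorem~\ref{thm:singular}, respectively.
\end{proof}

\begin{corollary}[interaction energies]
\label{cor:interaction}
Let $n\ge2$ and $3-n<b<3-n+\delta_n$. Let $W(x)=-|x|^b/b+W_{\mathrm a}(x)$, where
$W_{\mathrm a}\in C^5(\R^n)$ is even and $W$ is bounded below. Let $\mu$ be a compactly
supported probability measure of finite energy that is a local minimizer of
$\iint W(x-y)\diff\mu(x)\diff\mu(y)$ for the $\infty$--Wasserstein distance. Then $\mu$
has the form \eqref{eq:decomposition}.
\end{corollary}
\begin{proof}
Up to a positive factor and an additive constant, $-|x|^b/b$ is the kernel $k$ with
$\delta=b+n-3$. Let $V=W*\mu$ and $K=\supp\mu$. By \cite[Lemma 2.1]{CS}, there is
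$\epsilon>0$ such that $V\ge V(x)$ almost everywhere in $B_\epsilon(x)$, for every
$x\in K$. The proof of Lemma~\ref{le:hessian} uses only this property to bound
$k_0*\mu$, so $V$ is continuous. It follows that $V(x)=V(x')$ whenever $x,x'\in K$ and
$|x-x'|<\epsilon$. Thus $K$ splits into finitely many sets, at mutual distance at least
$\epsilon$, on each of which $V$ is constant. Subtracting these constants in disjoint
neighborhoods shows that $\mu$ is an equilibrium measure.
\end{proof}

\begin{remark}[what remains open]
The smallness of $\delta$ enters in two essential ways. It turns \eqref{eq:thin} into
the dominance of the quadratic part, and it places the limit problem of
Lemma~\ref{le:thin} at order three. For $n\ge2$ and $\delta\ge\delta_n$, our arguments do
not exclude a fractal part. By Lemma~\ref{le:hessian} and Theorem~\ref{thm:singular},
the dimension of such a part would lie between $n-1-\delta$ and $n-1+\delta$.
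\end{remark}

\end{document}
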